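# Online Continual Teaching with an Unseen Student

Claude

*Autonomous unpublished manuscript*

## Abstract

In online self-training, a teacher buys a few labels and passes pseudolabels to a student, which treats them as true. Zhou et al. (2021) bound the student's dynamic regret by $O(T^{2/3}+\alpha^*T)$, where $\alpha^*$ measures non-separability, and argue that the linear term is unavoidable. We ask what the teacher must know about its student to remove that term, and we determine the minimax regret up to absolute constants. Suppose there are $k$ classes, total variation drift $V$ and $Q$ queries, and that the student is any online learner with average regret $\delta$ on the labels it receives. A teacher that does not know the student's loss incurs linear regret. A teacher that sees the student's iterates attains average regret $(V/Q)^{1/3}+\delta$. For a teacher that knows the loss but never sees the student, the optimal average regret is

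$$(V/Q)^{1/3}+\min\{\sqrt{k\delta},\ \delta T/Q\}.$$

The upper bounds hold for all convex Lipschitz losses, in any dimension, without separability. For a student with the optimal $T^{2/3}$ rate, the last formula has a plateau: $\sqrt T$ labels give regret $T^{5/6}$, and $T^{5/6}$ labels do no better.

## 1 Introduction

Zhou et al. (2021) introduced Online Active Continual Adaptation, in which a learner follows a drifting distribution using a limited number of label queries. Their algorithm, OSAMD, has two parts. A teacher queries labels and produces pseudolabels, and a student runs mirror descent on them with a convex loss. Information flows in one direction only. The teacher never looks at the student or at the student's loss.

Their analysis charges the student for every wrong pseudolabel. On non-separable data a constant fraction of pseudolabels can be wrong, so the regret bound contains a linear term $\alpha^*T$. A remark after their Corollary 2 argues that every self-adaptive algorithm with limited labels must pay this term. Later methods remove pseudolabel bias by changing the student's objective (Zhu et al., 2023). That option is unavailable when the pseudolabels go to a learner that the teacher does not control. This suggests a question:

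> *What must a teacher know about its student in order to teach it with labels that are often wrong?*

We keep the student as it is and assume only that it has average regret $\delta$ on whatever labels it is given. With $\varepsilon=(V/Q)^{1/3}$, the answer is as follows. Entries are tight up to absolute constants and are capped at $T$.

| The teacher knows | Minimax dynamic regret |
|---|---|
| neither the loss nor the iterates, as in OSAMD | $T$, when $\delta$ and $Q/T$ are small |
| the loss only | $T\big(\varepsilon+\min\{\sqrt{k\delta},\ \delta T/Q\}\big)$ |
| the loss and the iterates | $T(\varepsilon+\delta)$ |

The middle row is our main result. The usual way to serve an unknown student is to make the pseudolabeled risk uniformly close to the true risk. For general convex losses this takes a number of labels that grows with the dimension. Our teacher instead shapes the pseudolabeled risk so that all of its near-minimizers are good. We know of no earlier dimension-free guarantee of this kind. Appendix A discusses related work and the ideas we borrow.

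**Our contributions**

1. We show that $O(\beta^{-2})$ labels, together with unlabeled data, yield a labeling rule under which *every* $(\beta^2/k)$-minimizer has true excess risk $O(\beta)$ (Theorem 1).
2. We turn this rule into an online teacher whose regret has no $\alpha^*T$ term (Theorem 2).
3. We prove matching lower bounds (Theorems 3 and 4, Proposition 1). In particular, the remark of Zhou et al. is correct for teachers that ignore the loss and fails for teachers that use it.
4. We show that one stream of pseudolabels can serve $N$ different losses at a cost logarithmic in $N$ (Appendix C).

## 2 Preliminaries

Throughout, norms are Euclidean, $\Pi$ is projection onto the decision set, and $C$ is an absolute constant that may change from line to line. All functions are assumed measurable.

### 2.1 Online Gradient Descent

Let $\mathcal K$ be compact and convex with diameter at most 1. Given vectors $g_s$ of norm at most 1, *gradient descent* sets $w_{s+1}=\Pi(w_s-\eta g_s)$. *Lazy gradient descent* sets $w_{s+1}=\Pi(w_1-\eta\sum_{i\le s}g_i)$.

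**Fact 1** (Zinkevich, 2003; Shalev-Shwartz, 2012). *From any $w_1\in\mathcal K$, both methods satisfy*

$$\sum_{s=1}^m\langle g_s,w_s-w\rangle\le \frac1{2\eta}+\frac{\eta m}2\qquad\text{for all }w\in\mathcal K.$$

### 2.2 Sampling under Domain Shift

If $d_{\rm TV}(P,P')\le v$, then the means of a $[0,1]$-valued function under $P$ and $P'$ differ by at most $v$. We also need a version for adaptively chosen vector functions.

**Fact 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent, with laws within total variation $v$ of $P$. Let $\phi_i$ be a vector-valued function of norm at most $b$, determined by $\zeta_1,\dots,\zeta_{i-1}$. Then*

$$\mathbb E\Big\|\frac1n\sum_i\big(\phi_i(\zeta_i)-\mathbb E_P\phi_i\big)\Big\|\le b\,(n^{-1/2}+2v).$$

Indeed, each summand is a martingale difference with second moment at most $b^2$, plus a bias of norm at most $2bv$.

## 3 The Online Pseudolabel Teaching Problem

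### 3.1 Problem Formulation

Let $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$. An adversary fixes distributions $P_1,\dots,P_T$ on $\mathcal X\times\mathcal Y$. Round $t$ proceeds as follows.

1. The student chooses $w_t\in\mathcal K$ as a function of the pairs it has received.
2. An independent example $(x_t,y_t)\sim P_t$ is drawn.
3. The teacher sees $x_t$, may query $y_t$, and chooses a hard label $\tilde y_t\in\mathcal Y$, possibly at random.
4. The student receives $(x_t,\tilde y_t)$.

In every environment, the teacher may make at most $Q$ queries in expectation. As in Zhou et al., the risk is $l_t(w)=\mathbb E_{P_t}f(w;x,y)$, and performance is measured by

$$\text{D-Regret}=\mathbb E\sum_{t=1}^T\Big(l_t(w_t)-\min_{\mathcal K}l_t\Big).$$

Every teacher knows $\mathcal X$, $\mathcal K$ and the numerical parameters. A **blind** teacher knows nothing more. A **loss-aware** teacher also knows $f$. A **student-aware** teacher knows $f$ and sees $w_t$ before step 3.

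### 3.2 Assumptions

**Assumption 1 (Drift).** $\sum_{t<T}d_{\rm TV}(P_t,P_{t+1})\le V$, where $1\le V\le Q\le T$.

**Assumption 2 (Loss).** $\mathcal K$ is a compact convex set of diameter at most 1, in any finite dimension. Each $f(\cdot;x,y):\mathcal K\to[0,1]$ is convex, with a subgradient $\nabla f$ of norm at most 1.

**Assumption 3 (Student).** Time is divided into consecutive *blocks* of $m$ rounds, where $m$ divides $T$. On every input sequence and every block $I$,

$$\sum_{t\in I}\big(f(w_t;x_t,\tilde y_t)-f(w;x_t,\tilde y_t)\big)\le\delta m\qquad\text{for all }w\in\mathcal K .$$

Here $0<\delta\le1$ and $\delta^{-2}\le m\le\delta T/V$. We call such a learner an *$(m,\delta)$-student*.

The lower bound on $m$ ensures that gradient descent qualifies. The upper bound ensures that, given true labels, the student has dynamic regret $O(\delta T)$, by the blocking argument of Besbes et al. (2015). The smallest admissible $\delta$ is of order $(V/T)^{1/3}$, which gives the optimal full-label rate $V^{1/3}T^{2/3}$.

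The student of OSAMD, with the Euclidean regularizer and step $\eta=m^{-1/2}$, fits this model with $\delta=3\eta$. Its look-ahead step moves each decision by at most $\eta$, and so changes the regret by at most $\eta T$.

We write $\mathfrak R_{\rm blind}$, $\mathfrak R_{\rm loss}$ and $\mathfrak R_{\rm student}$ for the minimax regret of each kind of teacher. The worst case is taken over losses, environments and students satisfying the assumptions. We set

$$\varepsilon=(V/Q)^{1/3},\qquad p=Q/T .$$

## 4 The Rehearse-and-Match Algorithm

A *labeling rule* $h$ assigns a distribution $h(\cdot|x)$ on $\mathcal Y$ to each instance. Our teacher builds two rules from two labeled samples of size $n$ and one unlabeled sample of size $m$. It has a smoothing parameter $\tau\in[0,1/k]$. Ties are broken in a fixed order.

**1. Reference.** Run gradient descent with step $n^{-1/2}$ on the first labeled sample, and let $w^\circ$ be the average of its $n$ iterates. Define the contrast

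$$c(w;x,y)=f(w;x,y)-f(w^\circ;x,y).$$

**2. Rehearsal.** Train a private model on the unlabeled points $x_1,\dots,x_m$, starting at $\omega_1=w^\circ$:

$$h_s(y|x)=\tau+(1-k\tau)\,\mathbf 1\{y=\arg\max_{y'}c(\omega_s;x,y')\},$$

$$g_s(x)=\sum_y h_s(y|x)\nabla f(\omega_s;x,y),\qquad \omega_{s+1}=\Pi\big(\omega_s-m^{-1/2}g_s(x_s)\big).$$

Let $\bar\omega=\frac1m\sum_{s\le m}\omega_s$ and $h^{R}=\frac1m\sum_{s\le m} h_s$.

**3. Matching.** Put $\psi(x,y)=\frac1m\sum_{s\le m}\nabla f(\omega_s;x,y)$. On the second labeled sample $(x_i',y_i')$, run a perceptron from $\theta_1=0$:

$$\pi_i(x)=\arg\max_y\langle\theta_i,\psi(x,y)\rangle,\qquad \theta_{i+1}=\theta_i+\psi(x_i',y_i')-\psi(x_i',\pi_i(x_i')).$$

The rule $h^{M}$ outputs $\pi_i(x)$ for a uniformly random $i\le n$.

> **Algorithm 1: Rehearse-and-Match** (for $\varepsilon\le1/2$)
>
> Set $n=\lfloor1/(4\varepsilon^2)\rfloor$ and $M=m\lceil\varepsilon T/(Vm)\rceil$. Divide time into *epochs* of $M$ rounds; the last may be shorter.
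>
> Query the first $2n$ labels of each complete epoch. In epochs 1 and 2, send arbitrary labels.
>
> Before each block of epoch $j\ge3$, run the three procedures. Use the labels of epoch $j-2$ and the instances of the preceding block. Then label the block in one of two modes.
>
> * **Smoothing** ($\tau=\sqrt{\delta/k}$, for $k\delta\le1$). Draw $\tilde y_t$ from the rule $h=(h^R+\tau h^M)/(1+\tau)$.
> * **Forwarding** ($\tau=0$). With probability $p/2$, independently in each round, query and send $y_t$. Otherwise draw $\tilde y_t$ from $h^R$.

**Intuitive description.** Rehearsal shows the private model the label on which it looks worst relative to $w^\circ$. A model that competes with $w^\circ$ on these labels also competes with it on the true ones. Rehearsal therefore produces a good model $\bar\omega$ that nearly minimizes the risk under $h^R$.

An unseen student may settle on a different near-minimizer. Since every label has probability at least $\tau$, the risk under $h^R$ has at least $\tau$ times the curvature of the true risk. The student can thus wander only in directions where the true risk is nearly affine. There it suffices to get the slope right, and $h^M$ does so. Smoothing costs $k\tau$, while the student's slack is magnified to $\delta/\tau$. Balancing the two gives $\sqrt{k\delta}$.

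## 5 Theoretical Analysis

We first analyze a single block and then the whole stream. Proofs not given here are in Appendix B.

### 5.1 Single-Block Case

Fix a distribution $P$ with marginal $\mu$ and risk $l$. Assume that all sample points are independent. The labeled ones have laws within total variation $v'$ of $P$, and the unlabeled ones have laws within $v$ of $\mu$. Facts about gradient descent give a bound for the reference model at once: by Fact 1 and Jensen's inequality,

$$\mathbb E\,l(w^\circ)-\min l\le n^{-1/2}+2v'. \tag{1}$$

For a rule $h$, let $l_h(w)=\mathbb E_{x\sim\mu}\sum_yh(y|x)f(w;x,y)$. We measure curvature by

$$b_s(w;x,y)=f(w;x,y)-f(\omega_s;x,y)-\langle\nabla f(\omega_s;x,y),w-\omega_s\rangle\ge0,$$

$$B(w)=\frac1m\sum_s\mathbb E_{x\sim\mu}\sum_yb_s(w;x,y).$$

**Lemma 1 (Rehearsal).** *There is a random variable $r\ge0$ with $\mathbb Er\le3m^{-1/2}+4v$ such that*

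$$l(\bar\omega)\le l(w^\circ)+r+2k\tau \tag{2}$$

*and, for all $w\in\mathcal K$,*

$$\tau B(w)\le l_{h^R}(w)-l_{h^R}(\bar\omega)+r. \tag{3}$$

**Lemma 2 (Matching).** *Let $\Delta=\mathbb E_P\psi-\mathbb E_{x\sim\mu,\,y\sim h^M}\psi$. Then $\mathbb E\|\Delta\|\le4n^{-1/2}+4v'$, and for all $w\in\mathcal K$,*

$$l(w)-l(\bar\omega)\le l_{h^M}(w)-l_{h^M}(\bar\omega)+\|\Delta\|+B(w)+B(\bar\omega). \tag{4}$$

The curvature terms left over in (4) are the ones that (3) controls.

**Theorem 1 (Risk Transfer).** *Let $0<\tau\le1/k$ and $h=(h^R+\tau h^M)/(1+\tau)$. There is a random variable $\xi$ such that, simultaneously for all $w\in\mathcal K$,*

$$l(w)-\min l\le\Big(1+\frac1\tau\Big)\big(l_h(w)-l_h(\bar\omega)\big)+\xi,$$

*and*

$$\mathbb E\xi\le5n^{-1/2}+6v'+2k\tau+\frac{9m^{-1/2}+12v}{\tau}.$$

*Proof.* Applying (3) at $w$ and at $\bar\omega$ gives

$$B(w)+B(\bar\omega)\le\frac{l_{h^R}(w)-l_{h^R}(\bar\omega)+2r}{\tau}.$$

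Insert this into (4) and use $l_{h^M}+l_{h^R}/\tau=(1+1/\tau)\,l_h$. Adding (2) proves the inequality with

$$\xi=l(w^\circ)-\min l+r+2k\tau+\|\Delta\|+2r/\tau .$$

The bound on $\mathbb E\xi$ follows from (1) and the two lemmas. ∎

For example, take $v=v'=0$, $\tau=\beta/k$, $n=\lceil\beta^{-2}\rceil$ and $m=\lceil k^2\beta^{-4}\rceil$, with $\beta\le1$. Then the *worst* $(\beta^2/k)$-minimizer of $l_h$ has expected true excess risk $O(\beta)$. This uses only $O(\beta^{-2})$ labels, which is the order needed to find even one good model.

### 5.2 General Case

**Theorem 2 (Dynamic Regret).** *Suppose Assumptions 1–3 hold.*

*(a) A loss-aware teacher guarantees*

$$\text{D-Regret}\le CT\big(\varepsilon+\min\{\sqrt{k\delta},\ \delta/p\}\big).$$

*Whenever this bound is nontrivial, one of the two modes of Algorithm 1 attains it.*

*(b) A student-aware teacher guarantees $\text{D-Regret}\le CT(\varepsilon+\delta)$.*

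Part (b) is simple. A teacher that sees the student can run the rehearsal on the student itself.

**Remark.** For a fixed query parameter and bounded scores, OSAMD queries a constant fraction of the labels. With that budget and the same Euclidean student, part (a) gives $O(V^{1/3}T^{2/3})$. This removes the $\alpha^*T$ term, the margin assumption and the path-length assumption of Zhou et al.

**The necessity of the square root.** Call an environment *$\alpha$-simple* if it is stationary and the constant prediction 0 has error at most $3\alpha/2$. Our hard instances have this form. They satisfy the separation assumption of Zhou et al. with path length zero and $\alpha^*\le3\alpha/2$.

**Theorem 3.** *Let $0<\alpha\le\frac1{64}\min\{1,\sqrt{k\delta},\delta/p\}$. There is a 1-smooth loss such that every loss-aware teacher has $\text{D-Regret}\ge\alpha T/2048$ for some $\alpha$-simple environment and some $(m,\delta)$-student.*

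The student in this theorem is lazy gradient descent, restarted in each block. The teacher knows everything about it except its initial point.

**The necessity of knowing the loss.**

**Theorem 4.** *Let $\alpha>0$, and suppose that $\alpha$, $\delta$ and $p$ are at most $1/320$. Every blind teacher has $\text{D-Regret}\ge\alpha T/64$ for some affine loss on $[0,1/2]^2$, some $\alpha$-simple environment and some $(m,\delta)$-student.*

The remaining terms are necessary for standard reasons.

**Proposition 1.** $\mathfrak R_{\rm student}\ge T\max\{\varepsilon/64,\ \delta\}$.

Since $\mathfrak R_{\rm loss}\ge\mathfrak R_{\rm student}$, these results combine as follows.

**Corollary 1.** *Up to absolute constants,*

$$\mathfrak R_{\rm student}\asymp T(\varepsilon+\delta),\qquad \mathfrak R_{\rm loss}\asymp T\min\Big\{1,\ \varepsilon+\min\{\sqrt{k\delta},\delta/p\}\Big\},$$

*and $\mathfrak R_{\rm blind}\asymp T$ when $\delta,p\le1/320$. In particular, for $k=2$, $V=1$, $m=T^{2/3}$ and $\delta=T^{-1/3}$,*

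$$\mathfrak R_{\rm loss}\asymp\begin{cases}T\,Q^{-1/3},&1\le Q\le T^{1/2},\\ T^{5/6},&T^{1/2}\le Q\le T^{5/6},\\ T^{5/3}/Q,&T^{5/6}\le Q\le T,\end{cases}$$

*whereas $\mathfrak R_{\rm student}\asymp TQ^{-1/3}$ throughout.*

Up to $\sqrt T$ labels, seeing the student does not improve the rate. Beyond that point, a teacher that cannot see the student gains nothing from further labels until it has $T^{5/6}$ of them.

**Remark.** The square root is a worst case over losses. Suppose $f$ is differentiable and $f(\cdot;x,y)-f(\cdot;x,y')$ is always affine, as for the logistic loss (Patrini et al., 2016). Then $b_s$ does not depend on $y$, and the curvature terms in the proof of Lemma 2 cancel. Labeling with $h^M$ alone then gives regret $O(T(\varepsilon+\delta))$.

## 6 Conclusions and Limitations

The linear term in online self-training comes from the teacher's ignorance of the loss. Once the loss is known, hard pseudolabels suffice for sublinear regret under arbitrary label noise. The remaining cost of one-way teaching is $T\min\{\sqrt{k\delta},\delta T/Q\}$, and observing the student reduces it to $\delta T$.

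**Limitations.** We treat Euclidean geometry only, our teacher knows $V$, $m$ and $\delta$, and we report no experiments. The loss in Theorem 3 is built for the purpose and has dimension $O((T^2+1/\alpha)\log k)$. Particular losses, low dimension or exact separability can permit better rates. We have not shown that the dependence on $N$ in Appendix C is optimal.

## Appendix A Related Work

### A.1 Self-Training and Teaching

**Pseudolabel bias.** Guarantees for self-training commonly use structure in the data, such as margins (Zhou et al., 2021), expansion (Wei et al., 2021) or a kernel generalized linear model (Weill and Wang, 2026). Doubly robust self-training (Zhu et al., 2023) and prediction-powered inference (Angelopoulos et al., 2023) tolerate an arbitrary teacher by adding a signed correction to the objective. Yamamoto and Wainwright (2026) have the teacher estimate the student's residuals. Theorem 2(a) uses no such structure, leaves the objective unchanged, and never observes the student.

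**Machine teaching.** Dasgupta et al. (2019) study the value of interaction when a teacher selects examples for a black-box learner. Liu et al. (2021) steer a gradient learner by synthesizing labels for random inputs. Their guarantees concern a teacher that knows the optimum, the current iterate and the update rule. Theorem 2(b) is close to their work in spirit.

**Indistinguishable labels.** Another line of work constructs labels that pass a class of statistical tests (Gopalan et al., 2023; Farina and Perdomo, 2026; Casacuberta et al., 2026). Passing the test $f(w;\cdot,\cdot)$ for every $w$ would transfer regret linearly in $\delta$. Theorem 3 shows that this cannot be done for general convex losses with a dimension-free number of labels.

**Borrowed ideas.** The rehearsal objective is the contrastive pessimistic objective of Loog (2016), combined with label smoothing (Szegedy et al., 2016). Loog uses the minimizer as a safe estimator, which is the idea behind (2). We use the maximizing labels as teaching material. The matching step is conditional herding (Gelfand et al., 2010). What we add is the curvature bound (3) and its combination with (4), which together control all near-minimizers at once.

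### A.2 Online and Stochastic Convex Optimization

The term $T(V/Q)^{1/3}$ follows from known techniques for drift (Besbes et al., 2015) and label-efficient prediction (Cesa-Bianchi et al., 2005). A learner that is free to design its own student attains it by playing $w^\circ$. We claim no novelty for this term.

The failure of uniform convergence for convex losses is due to Shalev-Shwartz et al. (2009). Theorem 3 uses nearly orthogonal hidden directions, following Feldman (2016). It adds a coordinate that limits how many guesses the teacher can afford.

## Appendix B Missing Proofs

### B.1 Risk Transfer

**Proof of Lemma 1.** Let $G_s=\mathbb E_\mu g_s(x)$ and define

$$r=\max\Big\{0,\ \max_{w\in\mathcal K}\frac1m\sum_s\langle G_s,\omega_s-w\rangle\Big\},\qquad \kappa=l_{h^R}(\bar\omega)-\frac1m\sum_sl_{h_s}(\omega_s).$$

Write $\langle G_s,\omega_s-w\rangle$ as

$$\langle g_s(x_s),\omega_s-w\rangle+\langle G_s-g_s(x_s),\omega_s-w^\circ\rangle+\langle G_s-g_s(x_s),w^\circ-w\rangle .$$

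By Fact 1, the average of the first term is at most $m^{-1/2}$. The second term does not depend on $w$. The average of the third is at most $\|\frac1m\sum_s(G_s-g_s(x_s))\|$. Two applications of Fact 2, conditionally on $w^\circ$, give $\mathbb Er\le3m^{-1/2}+4v$.

Since $h_s\ge\tau$ and $b_s\ge0$,

$$l_{h_s}(w)\ge l_{h_s}(\omega_s)+\langle G_s,w-\omega_s\rangle+\tau\,\mathbb E_\mu\sum_yb_s(w;x,y).$$

Averaging over $s$ yields

$$\tau B(w)\le l_{h^R}(w)-l_{h^R}(\bar\omega)+r+\kappa. \tag{5}$$

To obtain (3), we show that $\kappa\le0$. Consider the convex function

$$\Phi(w)=\mathbb E_\mu\Big[\tau\sum_yc(w;x,y)+(1-k\tau)\max_yc(w;x,y)\Big].$$

It is the maximum of $l_h(w)-l_h(w^\circ)$ over all rules $h\ge\tau$. At $w=\omega_s$, the maximum is attained by $h_s$. Therefore

$$l_{h^R}(\bar\omega)-l_{h^R}(w^\circ)\le\Phi(\bar\omega)\le\frac1m\sum_s\Phi(\omega_s)=\frac1m\sum_sl_{h_s}(\omega_s)-l_{h^R}(w^\circ),$$

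which says that $\kappa\le0$.

Finally, convexity gives $\Phi(\omega_s)=l_{h_s}(\omega_s)-l_{h_s}(w^\circ)\le\langle G_s,\omega_s-w^\circ\rangle$. Hence $\Phi(\bar\omega)\le r$. Since $|c|\le1$,

$$l(\bar\omega)-l(w^\circ)\le\mathbb E_\mu\max_yc(\bar\omega;x,y)\le\Phi(\bar\omega)+2k\tau,$$

and (2) follows. ∎

**Proof of Lemma 2.** Condition on $\psi$, which is independent of the second labeled sample. Each perceptron increment has norm at most 2. By the choice of $\pi_i$, its inner product with $\theta_i$ is nonpositive. Thus $\|\theta_{n+1}\|^2\le4n$.

Apply Fact 2 to $\phi_i(x,y)=\psi(x,y)-\psi(x,\pi_i(x))$. The empirical average is $\theta_{n+1}/n$ and the population average is $\Delta$. Therefore $\mathbb E\|\Delta\|\le2n^{-1/2}+2(n^{-1/2}+2v')$.

For any rule $h$, the definition of $b_s$ gives $l_h=A_h+B_h$. Here $A_h$ is affine with slope $\mathbb E_{x\sim\mu,\,y\sim h}\psi$, and

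$$B_h(w)=\frac1m\sum_s\mathbb E_\mu\sum_yh(y|x)\,b_s(w;x,y)\in[0,B(w)].$$

Apply this decomposition to $h^M$ and to the true conditional law $h^*$, for which $l_{h^*}=l$. The two slopes differ by $\Delta$, and $\|w-\bar\omega\|\le1$. Hence

$$[l(w)-l(\bar\omega)]-[l_{h^M}(w)-l_{h^M}(\bar\omega)]\le\|\Delta\|+B_{h^*}(w)+B_{h^M}(\bar\omega),$$

which implies (4). ∎

### B.2 Dynamic Regret Bound

**Proof of Theorem 2.** Regret never exceeds $T$. We may therefore assume $\varepsilon\le1/2$, and also $k\delta\le1$ when analyzing smoothing. Then $n^{-1/2}\le\sqrt8\,\varepsilon$.

*Queries.* We have $M\ge\varepsilon T/V\ge\varepsilon^{-2}\ge2n$, so the scheduled queries fit inside an epoch. Their total is at most $2nT/M\le V/(2\varepsilon^3)=Q/2$. Forwarding adds at most $Q/2$ in expectation.

*Drift.* By Assumption 3, $MV\le(\varepsilon+\delta)T$. The first two epochs thus cost at most $2(\varepsilon+\delta)T$.

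For a block $I$ in epoch $j\ge3$, let $v_I$ be the total drift within $I$ and the preceding block, taken together. Let $v_I'$ be the total drift within epochs $j-2$ through $j$. Then

$$\sum_Imv_I\le2mV\le2\delta T,\qquad\sum_Imv_I'\le3MV\le3(\varepsilon+\delta)T. \tag{6}$$

Let $P$ be the distribution in the first round of $I$, with risk $l$. The three input samples occupy disjoint rounds, so Section 5.1 applies with $v=v_I$ and $v'=v_I'$. For $t\in I$, the excess risks under $l_t$ and $l$ differ by at most $2v_I$.

*The student's guarantee.* In both modes, $\tilde y_t$ is generated from $(x_t,y_t)$ by a random map whose law is fixed before the block starts. Let $\tilde l(w)$ be the mean of $f(w;x,\tilde y)$ when this map is applied to $P$. Apply Assumption 3 with comparator $\bar\omega$. Since $w_t$ is determined by the past, we obtain

$$\mathbb E\sum_{t\in I}\big(\tilde l(w_t)-\tilde l(\bar\omega)\big)\le(\delta+2v_I)m. \tag{7}$$

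This also holds conditionally on the history before $I$.

*Smoothing.* Here $\tilde l=l_h$. By Theorem 1, (7) and $m^{-1/2}\le\delta$, the expected regret on $I$ is at most

$$Cm\Big(\varepsilon+v_I'+k\tau+\frac{\delta+v_I}\tau\Big).$$

Summing with (6) and $\tau=\sqrt{\delta/k}$ gives $CT(\varepsilon+\sqrt{k\delta})$.

*Forwarding.* Here $\tilde l=(1-\frac p2)\,l_{h^R}+\frac p2\,l$. Inequality (3) with $\tau=0$ gives, for all $w$,

$$\tfrac p2\big(l(w)-l(\bar\omega)\big)\le\tilde l(w)-\tilde l(\bar\omega)+r .$$

By (1), (2) and (7), the expected regret on $I$ is at most $Cm(\varepsilon+v_I'+(\delta+v_I)/p)$. Summing gives $CT(\varepsilon+\delta/p)$. This proves (a).

*Part (b).* Compute $w^\circ$ as in Algorithm 1 and send $\tilde y_t=\arg\max_yc(w_t;x_t,y)$. On each block of an epoch $j\ge3$,

$$\sum_{t\in I}c(w_t;x_t,y_t)\le\sum_{t\in I}c(w_t;x_t,\tilde y_t)\le\delta m .$$

The left side has mean $\mathbb E\sum_{t\in I}(l_t(w_t)-l_t(w^\circ))$. Apply (1) with $P=P_t$ and sum using (6). ∎

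### B.3 Lower Bounds

Theorems 3 and 4 share an environment, a type of student and a counting argument.

**The environment.** Let $\mathcal X$ have $S=\lceil\max\{8T^2,64/\alpha\}\rceil$ points. Draw a labeling $\chi:\mathcal X\to\mathcal Y$ with independent values. Each value is 0 with probability $1-\alpha$, and each nonzero label has probability $\alpha/(k-1)$. In every round, $x_t$ is uniform and $y_t=\chi(x_t)$.

Let $\alpha_\chi$ be the fraction of points with a nonzero label. Call $\chi$ *typical* if $\alpha/2\le\alpha_\chi\le3\alpha/2$. By Chebyshev's inequality, this fails with probability at most $4/(\alpha S)\le1/16$. Some instance repeats with probability at most $T^2/(2S)\le1/16$.

**The student.** It runs lazy gradient descent with $\eta=1/(\delta m)\le1$, restarting from the same point in each block. By Fact 1, its regret on a block is at most $\delta m/2+1/(2\delta)\le\delta m$. So it is an $(m,\delta)$-student.

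**A quota on guesses.** Both losses live on a product set with a coordinate $z\in[0,1/2]$. This coordinate starts at 0 and enters the loss only through

$$f_0(z;y)=\tfrac12+\tfrac z2\big(2\alpha-\mathbf 1\{y\ne0\}\big).$$

For typical $\chi$, it contributes excess risk at least $\alpha z/4$.

Suppose that $A$ of the first $j$ pseudolabels in a block are nonzero. Then $z$ is the projection of $\frac\eta2(A-2\alpha j)$ onto $[0,1/2]$. Put

$$A^*=\lceil(2\alpha+\delta)m\rceil\le2(\alpha+\delta)m,$$

where the inequality uses $\delta m\ge1$. Call a round *early* if fewer than $A^*$ nonzero pseudolabels precede it in its block. In every other round $z=1/2$, so for typical $\chi$ the excess risk is at least $\alpha/8$.

To check the separation assumption of Zhou et al., give label 0 the score $z$ and all other labels the score 0. At $z=1/2$, the expected hinge loss with margin $1/2$ equals $\alpha_\chi$.

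**Counting correct guesses.** Call round $t$ a *hit* if $\tilde y_t=\chi(x_t)\ne0$. Let $H_I$ count the early hits in block $I$ at instances not seen before.

In both theorems, the teacher learns about $\chi$ only through queries. Given its coins and observations, the label of a new instance therefore has its prior law. An unqueried nonzero guess at that instance is a hit with probability $\alpha/(k-1)$. A queried new instance gives a hit with probability at most $\alpha$.

Each block has at most $A^*$ early nonzero guesses. A uniformly random block has at most $pm$ queries in expectation. For a uniformly random block $I$, it follows that

$$\mathbb EH_I\le\alpha m\Big(\frac{2(\alpha+\delta)}{k-1}+p\Big). \tag{8}$$

**Proof of Theorem 3.** Choose a unit vector $e_{\chi'}\in\mathbb R^d$ for each of the $k^S$ labelings, with pairwise inner products at most $1/2$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with positive probability when $d=\lceil16S\ln k\rceil$. Define the closed convex sets

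$$U_{x,y}=\{u\in\mathbb R^d:\ \langle u,e_{\chi'}\rangle\le\tfrac18\ \text{ for all }\chi'\text{ with }\chi'(x)=y\}.$$

On $\mathcal K=[0,\frac12]\times\{\|u\|\le\frac14\}$, let

$$f(z,u;x,y)=f_0(z;y)+\tfrac12\,\mathbf 1\{y\ne0\}\,\mathrm{dist}(u,U_{x,y})^2 .$$

This loss does not depend on $\chi$. It is convex and 1-smooth. Since $0\in U_{x,y}$, it satisfies Assumption 2. The student starts each block at $(0,e_\chi/4)$.

Suppose $u=se_\chi$ with $\frac18\le s\le\frac14$. If $\chi(x)\ne y$, then $u\in U_{x,y}$. If $\chi(x)=y$, the projection of $u$ onto $U_{x,y}$ is $e_\chi/8$. Indeed, that point lies in $U_{x,y}$ and is the projection of $u$ onto a halfspace containing $U_{x,y}$.

The gradient in $u$ is therefore $(s-\frac18)e_\chi$ on a hit and zero otherwise. Since $\eta\le1$, the student stays on this segment, and each hit lowers $s$ by at most $\eta/8$. For typical $\chi$, the $u$-coordinate contributes excess risk at least $\frac\alpha4(s-\frac18)^2$.

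If a block has at most $\delta m/2$ early hits, then $s\ge3/16$ in all its early rounds. For typical $\chi$, every round of that block, early or not, then has excess risk at least $\alpha/1024$.

By (8) and the condition on $\alpha$,

$$\mathbb EH_I\le m\Big(\frac{4\alpha^2}k+2\alpha\delta+\alpha p\Big)\le\delta m\Big(\frac1{1024}+\frac1{32}+\frac1{64}\Big)\le\frac{\delta m}{16}.$$

Thus $H_I>\delta m/2$ with probability at most $1/8$. With probability at least $3/4$, the labeling is typical, no instance repeats, and $H_I\le\delta m/2$. The expected regret, counted only on typical $\chi$, is therefore at least $\frac34\cdot\alpha T/1024$. Some typical $\chi$ attains this bound. ∎

**Proof of Theorem 4.** The teacher is blind, so the loss may depend on $\chi$. On $[0,\frac12]^2$, take

$$f(z,z';x,y)=f_0(z;y)+\tfrac{z'}2\Big(\mathbf 1\{y=\chi(x)\ne0\}-\tfrac\alpha4\Big),$$

and start each block at $(0,\frac12)$. For typical $\chi$, the second coordinate contributes excess risk at least $\alpha z'/8$. After $j$ rounds of a block, $z'=1/2$ whenever those rounds contain at most $\alpha j/4$ hits.

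Suppose that $\chi$ is typical and that a block has at most $\alpha m/8$ early hits. Each round with $j\ge m/2$ then has $z=1/2$ or $z'=1/2$, and so has excess risk at least $\alpha/16$. There are at least $m/3$ such rounds.

By (8), $\mathbb EH_I\le\alpha m/64$, so $H_I>\alpha m/8$ with probability at most $1/8$. As before, some typical $\chi$ has regret at least $\frac34\cdot\frac13\cdot\frac\alpha{16}T=\alpha T/64$. ∎

**Proof of Proposition 1.** For the bound $\delta T$, take $f(z;x,y)=z$ on $[0,1]$ and the student that always plays $z=\delta$.

For the other bound, use a single instance and $\mathcal K=[-\frac12,\frac12]$. Let $f=(1+z)/2$ when $y=1$, and $f=(1-z)/2$ otherwise. Fix any $(m,\delta)$-student.

Divide time into $L=\lfloor V/\varepsilon\rfloor\le T$ segments, each with at least $\lfloor T/L\rfloor\ge T/(2L)$ rounds. Let $\beta=\varepsilon/4$, and draw independent uniform signs $\sigma_j$. In segment $j$, the label is 1 with probability $(1+\sigma_j\beta)/2$ and is 0 otherwise. The total drift is at most $L\beta\le V$. The excess risk in segment $j$ is $\frac\beta2(\sigma_jz_t+\frac12)$.

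Let $q_j$ be the expected number of queries in segment $j$. Each answer has KL divergence at most $\beta^2$ from a fair bit. By the chain rule and data processing, the mutual information between $\sigma_j$ and any decision $z_t$ in that segment is at most $\beta^2q_j$. Pinsker's inequality then gives

$$\mathbb E[\sigma_jz_t+\tfrac12]\ge\tfrac12-\beta\sqrt{q_j/2}.$$

The average of the $q_j$ is at most $Q/L\le2/\varepsilon^2$. By concavity, the right side averages to at least $1/4$. Counting $\lfloor T/L\rfloor$ rounds from each segment, the regret is at least $\frac T2\cdot\frac\beta8=\varepsilon T/64$. ∎

## Appendix C Extension to Many Losses

Theorem 4 uses a very large family of possible losses. We now show that a long list of candidate losses costs little more than a single one.

**Theorem 5.** *Suppose the teacher knows losses $f^1,\dots,f^N$ on sets $\mathcal K^1,\dots,\mathcal K^N$, each satisfying Assumption 2. Without seeing any student, it can produce one stream of pseudolabels such that, for every $i$ and every $(m,\delta)$-student for $f^i$,*

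$$\text{D-Regret}\le C\Big[T\Big(\frac{V+\ln N}Q\Big)^{1/3}+T\sqrt{k\delta}+m\ln N\Big].$$

With the parameters of Corollary 1, $T^{2/3}$ labels thus give regret $O(T^{5/6})$ for each of $\exp(T^{1/6})$ losses.

*Proof.* Put $V'=V+\ln N$ and $\varepsilon'=(V'/Q)^{1/3}$. We may assume that $\varepsilon'\le1/2$ and $k\delta\le1$. Run the smoothing mode with $V',\varepsilon'$ in place of $V,\varepsilon$, and query a third labeled sample of size $n$ in each complete epoch. This uses at most $3Q/4$ labels, and

$$MV'\le(\varepsilon'+\delta)T+m\ln N. \tag{9}$$

*A weighted loss.* In each epoch, the teacher fixes positive weights $\lambda_i$ summing to 1. They will be independent of the samples used in that epoch. It applies the three procedures to the loss $\sum_i\lambda_if^i(w_i;x,y)$ on $\prod_i\mathcal K^i$, with inner product $\sum_i\lambda_i\langle w_i,w_i'\rangle$.

This loss satisfies Assumption 2. Its subgradient is $(\nabla f^i)_i$, and projection acts coordinatewise. Each coordinate therefore runs ordinary gradient descent for its own loss, using the common rules $h_s$.

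Define $r_i$, $\kappa_i$ and $\Delta_i$ for $f^i$ as in Lemmas 1 and 2 and their proofs. Let

$$o_i=l^i(w_i^\circ)-\min l^i,\qquad\gamma_i=l^i(\bar\omega_i)-l^i(w_i^\circ).$$

The proofs of (1), (4), (5) and the bound on $\mathbb Er$ apply to each coordinate. As in Theorem 1, for all $w\in\mathcal K^i$,

$$l^i(w)-\min l^i\le\Big(1+\frac1\tau\Big)\big(l^i_h(w)-l^i_h(\bar\omega_i)\big)+o_i+\frac{2r_i}\tau+X_i, \tag{10}$$

where $X_i=\gamma_i^++\|\Delta_i\|+2\kappa_i^+/\tau$ and $a^+=\max\{a,0\}$.

*The weighted average of the $X_i$ is small.* The proof of Lemma 1, applied to the weighted loss, gives

$$\sum_i\lambda_i\kappa_i\le0,\qquad\sum_i\lambda_i\gamma_i\le\sum_i\lambda_ir_i+2k\tau .$$

We have $\gamma_i\ge-o_i$, and (5) at $\bar\omega_i$ gives $\kappa_i\ge-r_i$. Hence $\gamma_i^+\le\gamma_i+o_i$ and $\kappa_i^+\le\kappa_i+r_i$. Also $\sum_i\lambda_i\|\Delta_i\|\le\|\Delta\|$. Thus, for block $I$,

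$$\mathbb E\sum_i\lambda_iX_{I,i}\le C\rho_I,\qquad\text{where }\rho_I=\varepsilon'+v_I'+k\tau+\frac{\delta+v_I}\tau. \tag{11}$$

*Estimating $X_i$.* Both $\gamma_i$ and $\Delta_i$ are $P$-means of known functions of norm at most 2. The teacher estimates them on the third labeled sample of epoch $j-2$. The quantity $\kappa_i$ is the $\mu$-mean of a known function bounded by 1. The teacher estimates it on the instances of $I$, after that block ends. By Fact 2, the plug-in estimate satisfies

$$\mathbb E\big[\,|\hat X_{I,i}-X_{I,i}|\ \big|\ \lambda\,\big]\le C\rho_I\qquad\text{for every }i. \tag{12}$$

*Choosing the weights.* For epoch $j\ge3$, let

$$Y_{j,i}=\frac mM\sum_{I\subseteq\text{epoch }j}\min\{1,\hat X_{I,i}\}\in[0,1].$$

Take $\lambda_{j,i}$ proportional to the product of $1+Y_{j',i}$ over $j'=j-3,j-6,\dots$ with $j'\ge3$. These weights depend only on epochs up to $j-3$, which gives the required independence.

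We apply the usual multiplicative-weights argument (Arora et al., 2012) to each residue class modulo 3. Within a class,

$$\prod_j(1+Y_{j,i})\le\sum_{i'}\prod_j(1+Y_{j,i'})=N\prod_j\big(1+\langle\lambda_j,Y_j\rangle\big).$$

Take logarithms, use $y\ln2\le\ln(1+y)\le y$ on $[0,1]$, and sum over the three classes:

$$\ln2\sum_jY_{j,i}\le3\ln N+\sum_j\langle\lambda_j,Y_j\rangle .$$

Together with (11) and (12), this gives, for every $i$,

$$\sum_Im\,\mathbb E\min\{1,X_{I,i}\}\le CM\ln N+C\sum_Im\rho_I .$$

*Regret.* Condition on the history before block $I$ and combine (7) with (10). Excess risk never exceeds 1, so $X_{I,i}$ may be replaced by $\min\{1,X_{I,i}\}$ in the resulting bound. The expected regret of a student for $f^i$ on $I$ is thus at most $m\,\mathbb E\min\{1,X_{I,i}\}+Cm\rho_I$.

The first two epochs cost at most $2M$. As in (6),

$$\sum_Im\rho_I\le CT(\varepsilon'+\sqrt{k\delta})+3MV.$$

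Summing over blocks and applying (9) completes the proof. ∎
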